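# Rare samples and instantons in the random-field Ising model below the critical temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Gaussian random-field Ising model in a box of side $L$ in dimension $d\ge3$, with plus boundary conditions. We characterize the rare samples whose thermal magnetization lies between the two spontaneous values. The results hold at every positive temperature below the critical temperature of the pure model, for disorder that is weak enough but independent of $L$. We prove a large-deviation principle at speed $L^{d-2}$ and identify its rate function. As long as a Wulff droplet of the required volume fits in the box, the rate is an explicit multiple of the magnetization deficit to the power $(d-2)/d$, and the sample contains one such droplet, at a position fixed by the disorder. On this scale the two-group expression with $M$ and $-M$ replicas is already exact at finite $M$, and it has a first-order transition.

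---

A sample of a disordered system is rare when one of its thermal averages is far from the typical value. Rizzo [1] proposed to select such samples with two groups of $M$ and $-M$ replicas in opposite fields of order $1/M$, and applied the method to the fully connected random-field Ising model (RFIM). In the ordered phase the resulting generating function has a first-order transition at zero bias. Its Legendre transform is therefore flat between the two spontaneous magnetizations and says nothing about the samples in that range. He also pointed out that the same two-group structure occurs in the instantons of the finite-dimensional RFIM [2]. These are expected to describe regions of size $R$ that are reversed by an atypical field, with the probability $\exp(-\mathrm{const}\,R^{d-2})$ suggested by the Imry–Ma argument [3]. They have been computed in mean-field approximations [2,4]. On the rigorous side, long-range order for $d\ge3$ and weak disorder is known at low temperature [5,6] and, by Ding, Liu and Xia [7], at every temperature below the critical one. The Wulff construction describes droplets created by thermal fluctuations, at cost $L^{d-1}$, in the pure model [8] and in dilute ferromagnets [9].

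In this paper we determine the exact exponential cost and the shape of the droplets created by the disorder, at all the temperatures covered by [7]. The cost involves the surface tension of typical samples and one further constant, which measures how efficiently a change in the law of the fields separates the free energies of the two phases.

Let $\Lambda=\{1,\dots,L\}^d$ and $N=L^d$, and let the $h_x$ be independent standard Gaussians. The Gibbs measure is
$$\mu_h(\sigma)=\frac1{Z(h)}\exp\Big(\beta\sum_{x\sim y}\sigma_x\sigma_y+\theta\sum_{x\in\Lambda}h_x\sigma_x\Big),\tag1$$
where $\sigma=+1$ outside $\Lambda$ and the first sum is over the edges meeting $\Lambda$. Angle brackets denote thermal averages, and an overline or $\mathbb E$ denotes the average over samples. Let $m^\pm_x(h)$ be the magnetizations in the infinite-volume plus and minus states, and let $m^*=\overline{m_0^+}$. For $\beta>\beta_c$, the critical value of the pure model, and for small $\theta$, we have $m^*>0$ by [7, Theorem 1.1]. Our observable is the reversed fraction $v_L$, defined by
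$$\frac1N\sum_{x\in\Lambda}\langle\sigma_x\rangle=m^*(1-2v_L).$$

For each unit vector $\mathbf n$ fix a centred unit cube with one axis along $\mathbf n$, and let $Q_r$ be the set of lattice points in its dilate by $r$. Let $Z^+_r$ be the partition function in $Q_r$ with plus boundary spins. Let $Z^{\mathbf n}_r$ be the one with boundary spins $+1$ on $\{x\cdot\mathbf n\ge0\}$ and $-1$ elsewhere. Let $h^t$ be a copy of $h$ having correlation $t$ with $h$ at each site, and put $\Delta m=m_0^+-m_0^-$. Define
$$\tau(\mathbf n)=\lim_{r\to\infty}r^{1-d}\,\overline{\ln(Z_r^+/Z_r^{\mathbf n})},\qquad 
\kappa^2=\theta^2\int_0^1\overline{\Delta m(h)\,\Delta m(h^t)}\,dt.\tag2$$
The constant $\kappa^2$ plays the role of the Aizenman–Wehr variance [10].

For a set $F\subset\mathcal D=[0,1]^d$ of finite perimeter, let $\mathcal W(F)$ be the integral of $\tau$ of the outer normal over the reduced boundary of $F$ in $\mathbb R^d$. Given $g\in L^2(\mathcal D)$, call $F$ a *droplet of $g$* if it maximizes $\int_Fg-\mathcal W(F)$. The large-deviation potential is
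$$\Omega(v)=\frac1{2\kappa^2}\inf\big\{\|g\|_2^2:\ g\text{ has a droplet of volume at least }v\big\}\tag3$$
for $v\in[0,1]$, and $\Omega=\infty$ elsewhere. Finally, let $K=\{y:y\cdot\mathbf n\le\tau(\mathbf n)\text{ for all }\mathbf n\}$ be the Wulff crystal, let $w=d|K|^{1/d}$, and let $v_0$ be the largest volume of a dilate of $K$ that fits in $\mathcal D$.

**Theorem.** *Let $d\ge3$ and $\beta_c<\beta<\infty$. There is $\theta_0(d,\beta)>0$ such that the following hold for $0<\theta\le\theta_0$.*

*(i) The limit defining $\tau$ exists, and its homogeneous extension is a norm.*

*(ii) The law of $v_L$ satisfies a large-deviation principle with speed $L^{d-2}$ and rate function $\Omega$. Moreover,*
$$\Omega(v)=\frac{w^2}{2\kappa^2}\,v^{(d-2)/d}\qquad(0\le v\le v_0).\tag4$$

*(iii) Let $0<v<v_0$ and condition the sample on $v_L\ge v$. Then the thermal profile $y\mapsto\langle\sigma_{\lceil Ly\rceil}\rangle$ approaches, in probability and in the weak topology, the set of functions $m^*(1-2\cdot\mathbf 1_F)$, where $F\subset\mathcal D$ is a translated dilate of $K$ of volume $v$.*

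*(iv) Write $Z[a]$ for the partition function with the extra term $a\sum_x\sigma_x$ in the exponent. For every real $\lambda$, and every fixed $M>0$ or any sequence with $LM\to\infty$, both*
$$L^{2-d}\ln\overline{\exp\Big(\frac{\lambda}{L^2}\sum_x\langle\sigma_x\rangle\Big)}\quad\text{and}\quad 
L^{2-d}\ln\overline{Z\Big[\frac{\lambda}{2ML^2}\Big]^{M}Z\Big[\frac{-\lambda}{2ML^2}\Big]^{-M}}$$
*converge to $S(\lambda)=\max_v[\lambda m^*(1-2v)-\Omega(v)]$. There is $\lambda_c>0$ such that $S(\lambda)=\lambda m^*$ for $\lambda\ge-\lambda_c$, and $S'$ jumps by at least $2m^*v_0$ at $-\lambda_c$.*

Since (4) is concave, the Legendre transform of $S$ gives only the convex hull of $\Omega$.

The idea of the proof is to write a rare sample as a typical one plus a correction of order $1/L$ per site. The correction changes the Hamiltonian by a surface term. We first show that a perturbation of this size can only rearrange the two phases, then compute the cost of a rearrangement, and finally optimize the correction. Throughout, "most sites" means all but $o(N)$ in expectation. We partition $\Lambda$ into *blocks* with sides between $\sqrt L$ and $2\sqrt L$. Relative entropy is denoted by $H$.

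We begin with a representation of random states in which maxima and minima can be taken. It replaces the min–max operations used for plane-like minimizers in [11].

Let $\mathcal G$ be a $\sigma$-field for which $h$ is measurable, and let $U_x$ be independent uniform variables, independent of $\mathcal G$. A *rule* is a family $p_x\in[0,1]$, $x\in\mathbb Z^d$, where $p_x$ is measurable with respect to $\mathcal G$ and the $U_y$ with $y$ lexicographically before $x$. It generates the spins $\sigma_x(p)=+1$ if $U_x<p_x$, and $-1$ otherwise. Thus
$$\|p_x-p'_x\|:=\mathbb E|p_x-p_x'|=\mathbb P(\sigma_x(p)\ne\sigma_x(p')).$$
A $\mathcal G$-measurable law in a finite volume, with fixed boundary spins, is generated by its *sequential rule*: $p_x$ is the conditional probability of a plus given the earlier spins, and $p_x\in\{0,1\}$ outside the volume.

Let $p^{V,\pm}$ be the sequential rules of the plus and minus measures in $V$. By the FKG inequality and induction over the sites, $p^{V,+}$ decreases with $V$, $p^{V,-}$ increases, and $p^{V,-}\le p^{V,+}$. The limits $p^-\le p^+$ are translation-covariant functions of $(h,U)$. Their spins $\sigma^\pm$ have conditional means $m^\pm_x$, and block averages close to $\pm m^*$ by the ergodic theorem.

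Define the local free energy
$$e_x(p)=\mathbb E\Big[p_x\ln p_x+(1-p_x)\ln(1-p_x)-\theta h_x\sigma_x-\frac\beta2\sum_{y\sim x}\sigma_x\sigma_y\Big]-e^*,$$
with $e^*$ chosen so that $e_x(p^+)=0$. It is uniformly bounded. The mirror map $p\mapsto1-p(-h,1-U)$ preserves $e_x$ and exchanges $p^{V,+}$ with $p^{V,-}$, so $e_x(p^-)=0$ as well. Since the coupling is ferromagnetic,
$$e_x(p\vee p')+e_x(p\wedge p')\le e_x(p)+e_x(p').\tag5$$

Suppose that $p=1$ outside $\Lambda$, and let $\nu$ be the law of $\sigma(p)$ given $\mathcal G$. The chain rule for entropy gives
$$\mathcal E(p):=\sum_x\big[e_x(p)-e_x(p^{\Lambda,+})\big]\ge\mathbb E\,H(\nu|\mu_h),\tag6$$
with equality for sequential rules. The same holds in any finite volume with fixed boundary spins. Letting the volume grow, we find that $\sum_xe_x(p)\ge0$ whenever $p=p^+$ outside a finite set, and likewise for $p^-$.

Rules can also be glued. Let $p''$ equal $p$ on $V$ and $p'$ elsewhere, and let $\partial V$ be the set of endpoints of edges leaving $V$. Then
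$$\sum_x\big|e_x(p'')-\mathbf 1_V(x)e_x(p)-\mathbf 1_{V^c}(x)e_x(p')\big|\le C\sum_{x\in\partial V}\|p_x-p'_x\|.\tag7$$
Consequently, for every rule, every finite $V$ and either sign,
$$\sum_{x\in V}e_x(p)\ge-C\sum_{x\in\partial V}\|p_x-p^\pm_x\|.\tag8$$

The first step of the proof shows that only two phases are available at surface cost.

**Proposition 1.** *Let $\theta$ be small enough. Let $p=p^L$ be rules equal to $1$ outside $\Lambda$, with $\mathcal E(p)\le EL^{d-1}$. On an enlarged probability space there are random sets $A_L\subset\Lambda$ such that $\mathbb E|\partial A_L|\le C(1+E)L^{d-1}$, $\sigma(p)=\sigma^-$ at most sites of $A_L$, and $\sigma(p)=\sigma^+$ at most sites of $\Lambda\setminus A_L$.*

The proof combines the field flip of Ding and Zhuang [6] with coarse graining, as in [7], and with the two-replica bonds of [12]. We use three facts about the pure model at $\beta>\beta_c$, $d\ge3$, and its Fortuin–Kasteleyn (FK) representation. Distances are measured in the sup norm.

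- **(F1)** [13] Under the infinite-volume FK measure, with probability tending to one as $q\to\infty$, the box $[-q,q]^d$ contains an open path of diameter at least $q$, and all open paths of diameter at least $q$ in $[-4q,4q]^d$ are connected within the latter box.
- **(F2)** [14, Proposition 1.5] Under the wired and free FK measures in $[-16q,16q]^d$, the probabilities that a given edge of $[-4q,4q]^d$ is open differ by less than any power of $1/q$, uniformly in the edge.
- **(F3)** [14, Theorem 1.1] The truncated two-point function of the plus state decays exponentially.

*Proof. Good sites.* Take three independent copies $(\omega^i,\sigma^i)$, $i=0,1,2$, of the Edwards–Sokal measure in $\Lambda$ with free boundary conditions. A configuration has weight $(e^{2\beta}-1)^{|\omega|}e^{\theta h\cdot\sigma}$ if every open edge joins equal spins, and weight zero otherwise. Let $Z^f(h)$ be the total weight. Add independent uniform variables $u_e$ on the edges, and call the joint law $\Pi_h$.

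For two spin configurations put $t=(\sigma-\sigma')/2$. Call $e=xy$ a *swap bond* if $t_xt_y=1$ and $u_e<1-e^{-4\beta}$. For two independent Gibbs samples, given $\sigma+\sigma'$, the variable $t$ is a zero-field Ising model with coupling $2\beta$ on its support, and the swap bonds are its FK bonds. Hence, given also the swap bonds, the signs of $t$ on the swap clusters are independent and uniform. In particular, in a finite plus box, $x$ and $y$ are joined by swap bonds with probability $\frac12\langle\sigma_x;\sigma_y\rangle$.

To a coarse site $z\in\mathbb Z^d$ associate the cell $c_z=qz+[0,q)^d$ and the boxes $B_z(j)=qz+[-jq,jq]^d$. Coarse sites are adjacent when their distance is one. Say that $z$ is *connected* in $\omega^i$ if the translate by $qz$ of the event in (F1) holds. Its *label* $s^i_z$ is then the spin of the long paths. Every open connected set of diameter at least $q$ that meets $B_z(3)$ has spin $s_z^i$, and adjacent connected sites have equal labels.

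A site whose cell meets $\Lambda$ is *good* if the following three conditions hold, and *bad* otherwise:

1. $B_z(16)\subset\Lambda$.
2. It is connected in all three copies.
3. For each $i\neq j$, the swap bonds of the pair $(s^i_z\sigma^i,s^j_z\sigma^j)$ do not join $B_z(1)$ to the boundary of $B_z(3)$.

Sites whose cells miss $\Lambda$ receive the label $+1$.

Define a function $\rho_z$ of the three bond configurations in $B_z(4)$. It equals $1$ if condition 2 fails. Otherwise it is the probability that condition 3 fails when the clusters of diameter less than $q$ receive independent uniform signs. By (F1) and (F3), its mean under three infinite-volume FK measures tends to zero as $q\to\infty$. Indeed, with high probability the long paths belong to the infinite cluster, and the normalized spins are then those of the plus state. By (F2) and monotone coupling, the mean of $\rho_z$ under FK measures in $B_z(16)$ with *arbitrary* boundary conditions is at most some $\delta(q)$, with $\delta(q)\to0$.

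*Contours.* Let $\mathcal T$ be the set of coarse sites within distance $20$ of a bad site, and call its connected components *contours*. Let $\gamma$ be a contour. In each component of its complement, the sites adjacent to $\gamma$ form a connected set [15], so they carry a common label in each copy.

Fix a copy. On a component of $\gamma^c$, define $s^\gamma$ to be this common label times the one belonging to the unbounded component. On $\gamma$ put $s^\gamma=1$. Then $s=\prod_\gamma s^\gamma$ outside $\mathcal T$. To see this, note that the ratio of the two sides is the same at adjacent sites outside $\mathcal T$, is the same at all neighbours of any one contour, and equals $1$ far away.

Let $\Gamma_k$ be the union of the contours of diameter at least $k$, let $n_k=|\Gamma_k|$, and let $\chi^{i,k}$ be the product of their functions $s^\gamma$ in copy $i$. This function is constant across edges with no endpoint in $\Gamma_k$. It equals $s^i$ at each site outside $\mathcal T$ that is not enclosed by a contour of diameter less than $k$. In particular it equals $s^i$ at the neighbours of $\Gamma_k$.

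We claim that, for suitable $q$ and small $\theta$,
$$\mathbb E\ln\Pi_h(e^{n_k})\le Nk^{-3d}+CL^{d-1}\qquad\text{for all }k\ge1.\tag9$$

*The Peierls estimate.* Fix $\Gamma$ and three functions $\chi^i$, regarded as constant on cells. Fix also $I\subset\Gamma$ such that the boxes $B_z(16)$, $z\in I$, are disjoint, lie in $\Lambda$ and lie in the cells of $\Gamma$. Let $\mathcal B$ be the event that $\Gamma_k=\Gamma$, that $\chi^{i,k}=\chi^i$ for each $i$, and that all sites of $I$ are bad. Let $Y_\Gamma$ be the sum of $|h_x|$ over the cells within distance $2$ of $\Gamma$. We show that
$$\Pi_h(\mathcal B)\le\delta^{|I|}\,e^{6\theta Y_\Gamma}\prod_{i=0}^2\frac{Z^f(\chi^ih)}{Z^f(h)}.\tag{10}$$

Let $R$ be the set of edges with an endpoint in a cell of $\Gamma$. In each copy fix the bonds $\omega^o$ outside $R$. Call a vertex *free* if its $\omega^o$-cluster touches $R$ and has diameter less than $q$. Fix also the spins $\sigma^o$ of the other vertices. The free vertices contribute at most $\theta Y_\Gamma$ to the exponent, in absolute value. On $\mathcal B$, a non-free endpoint of an edge of $R$ lies in the cell of a good neighbour of $\Gamma$, so $\chi\sigma^o=+1$ there.

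Let $f(\omega_R)$ count the clusters consisting only of free vertices. Given the bonds, the number of compatible choices of free spins is $2^f$ or $0$. The clusters of diameter less than $q$ that meet the boxes $B_z(3)$, $z\in I$, are free, and they are distinct for distinct $z$. Therefore, after the field on the free vertices is dropped, summing over their spins and averaging over the $u_e$ gives at most $\prod_i2^{f(\omega_R^i)}\prod_{z\in I}\rho_z$.

The weights $(e^{2\beta}-1)^{|\omega_R|}2^{f(\omega_R)}$ define an FK measure on $R$ in which all non-free vertices are wired together. Let $\Xi$ be its normalization. By the domain Markov property, the sum over the three configurations $\omega^i_R$ is at most $\delta^{|I|}\Xi^0\Xi^1\Xi^2$.

Now replace $(h,\sigma^o)$ by $(\chi h,\chi\sigma^o)$ in each copy. This preserves the weight of the fixed part and its compatibility with $\omega^o$. Every $\omega_R$ is now compatible with the fixed spins. So the sum over $\omega_R$ and the free spins is at least $e^{-\theta Y_\Gamma}\Xi$. The replacement is injective, and summing over $(\omega^o,\sigma^o)$ proves (10).

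*The random factors.* In this paragraph and the next, constants depend only on $d$ unless stated otherwise. Fix $n\ge Nk^{-3d}$. A possible $\Gamma$ of size $n$ has at most $n/k$ components, so the number of choices is at most $e^{Cn}(CNk/n)^{n/k}\le e^{C'n}$. The set $A=\{\chi=-1\}$ is determined by its boundary edges, which meet $\Gamma$. Thus there are at most $e^{Cn}$ choices of $(\Gamma,\chi^0,\chi^1,\chi^2,I)$ in all. Gaussian concentration gives $\mathbb E\max Y_\Gamma\le Cq^dn$.

Put $\Delta_A=\ln Z^f(\chi h)-\ln Z^f(h)$. Given the other fields, $\Delta_A-\Delta_{A'}$ is an odd Lipschitz function of the fields in the cells of $A\triangle A'$. It is therefore sub-Gaussian with variance parameter $4\theta^2q^d|A\triangle A'|$.

We use the coarse graining of Fisher, Fröhlich and Spencer [16]. Let $A_j$ be the union of the dyadic cubes of side $2^j$ that are at least half filled by $A$, and put $a=2^{j(d-1)}$. The relative isoperimetric inequality in a cube, and in a pair of neighbouring cubes, gives $|A_j\triangle A_{j+1}|\le C2^jn$. It also shows that $A_j$ has at most $Cn/a$ faces of side $2^j$, all within distance $2^{j+1}$ of $\Gamma$. The number of possible $A_j$ is at most $\exp[C(n/a)\ln(2a)]$:

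- If $a>k$, choose the faces among $CN$ possibilities, and use $N/n\le a^{3d}$.
- If $a\le k$, first choose the cubes of a grid of mesh $a$ that meet $\Gamma$. There are at most $Cn/a$ of them, in at most $n/k$ components, which gives $\exp[Cn/a+C(n/k)\ln(2k)]$ choices. Then choose the faces among the $C(n/a)a^d$ nearby ones.

Since $A_j$ is eventually empty and $d\ge3$, chaining gives
$$\mathbb E\max_A\Delta_A\le C\theta q^{d/2}n\sum_{j\ge0}\sqrt{1+j}\;2^{-j(d-2)/2}\le C\theta q^{d/2}n .$$

Thus $R_n=6\theta\max Y_\Gamma+3\max\Delta_A$ has mean at most $C\theta q^dn$. It is $C\theta\sqrt N$-Lipschitz, so $\mathbb E\max_n(R_n-\mathbb ER_n)_+=O(\sqrt{N\ln N})=o(L^{d-1})$. A maximal separated set of interior bad sites of $\Gamma$ has $|I|\ge cn-CL^{d-1}$. By (10),
$$\Pi_h(e^{n_k})\le e^{Nk^{-3d}}+\sum_{n\ge Nk^{-3d}}e^{Cn}\,\delta^{\,cn-CL^{d-1}}e^{R_n}.$$
Choose $q$ so that $c\ln(1/\delta)\ge C+2$, and then $\theta_0$ so that $\mathbb ER_n\le n$. This proves (9), with a constant depending on $d$ and $\beta$.

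*Identification of the phases.* Take $\sigma^0=\sigma(p)$. Given $\mathcal G$, draw $\sigma^1$ and $\sigma^2$ independently from the plus and minus measures in $\Lambda$. Draw the remaining variables from their conditional law under $\Pi_h$. By (6), the resulting law has mean entropy at most $(E+C)L^{d-1}$ relative to $\Pi_h$. The entropy inequality and (9) give
$$\mathbb E\,n_k\le Nk^{-3d}+(E+C)L^{d-1}.\tag{11}$$

Write $\chi^i=\chi^{i,\sqrt L}$. By (11) these functions are constant on all but a vanishing fraction of the blocks. Fix $k$. Call $z$ *regular* if its distance from $\Gamma_k$ exceeds $k$ and $\chi^{i,k}_z=\chi^i_z$ for all $i$. A contour $\gamma$ encloses at most $|\gamma|\operatorname{diam}\gamma$ sites. Summing (11) over dyadic ranges of the diameter between $k$ and $\sqrt L$, we find that the expected number of irregular sites is at most $CNk^{-2d}+o(N)$.

Suppose that $z$ is regular and $\chi^i_z=\chi^j_z$. Then every swap cluster of $(\sigma^i,\sigma^j)$ meeting $c_z$ has diameter at most $(k+6)q$. Indeed, consider the outermost contour of diameter less than $k$ that contains or encloses $z$. Either the cluster stays in the cells of this contour and its interior, or it enters the cell of an exterior neighbour $z'$. If there is no such contour, take $z'=z$. The site $z'$ is good and $s^i_{z'}=s^j_{z'}$, so a cluster meeting $c_{z'}$ stays in $B_{z'}(3)$.

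For a block $B$, let $T_B$ be the sum of $t_x$ over the sites of $B$ in swap clusters of diameter at most $(k+6)q$. Independence of the cluster signs gives, for every $\varepsilon>0$,
$$\Pi_h\Big(e^{\varepsilon\sum_B|T_B|}\Big)\le2^{\#\text{blocks}}\,e^{C_k\varepsilon^2N}.$$
The entropy inequality then gives $\mathbb E\sum_B|T_B|=o(N)$. Letting $k\to\infty$ after $L\to\infty$, we conclude that $\sigma^i$ and $\sigma^j$ have asymptotically equal averages in all but a vanishing fraction of the blocks where $\chi^i=\chi^j$.

The block averages of $\sigma^1$ and $\sigma^2$ are close to $m^*$ and $-m^*$. Since $m^*>0$, we have $\chi^1\ne\chi^2$ at most sites. Put $A_L=\{\chi^0\ne\chi^1\}\cap\Lambda$. Its boundary is bounded as claimed, by (11). The block averages of $\sigma(p)$ are close to $-m^*$ in $A_L$ and to $m^*$ outside $A_L$.

Finally, by (5) and (6), the rule $p\vee p^{\Lambda,+}$ also has $\mathcal E=O(L^{d-1})$. By what was just proved, its mean magnetization is at most $m^*+o(1)$. Its spins dominate $\sigma^+$, so they equal $\sigma^+$ at most sites. Hence $\sigma(p)\le\sigma^+$ at most sites. Taking instead the minimum of $p$ and $p^{\Lambda,-}$ inside $\Lambda$ gives $\sigma(p)\ge\sigma^-$ at most sites. Together with the block averages, these two inequalities prove the proposition. $\square$

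We identify $A_L$ with its rescaling in $\mathcal D$. These sets are tight in $L^1$, and their limits have finite perimeter. The profile of $\sigma(p)$ is weakly close to $m^*(1-2\cdot\mathbf 1_{A_L})$.

As a second step we compute the cost of a given arrangement of the phases. Let $p^F$ equal $p^-$ at the sites whose rescaled unit cell lies mostly in $F$, and $p^+$ elsewhere. Write $p^L\to F$ if $\sum_{x\in\Lambda}\|p^L_x-p^F_x\|=o(N)$. In the next lemma all rules are functions of $(h,U)$. The facts about sets of finite perimeter that we use can be found in [17].

**Lemma 2.** *Part (i) of the theorem holds. For every $F\subset\mathcal D$ of finite perimeter:*

*(a) If $p^L=p^+$ outside $\Lambda$ and $p^L\to F$, then $\liminf L^{1-d}\sum_xe_x(p^L)\ge\mathcal W(F)$.*

*(b) There are rules $p^L\to F$, equal to $1$ outside $\Lambda$, with $\limsup L^{1-d}\mathcal E(p^L)\le\mathcal W(F)$.*

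*Proof. Flat interfaces.* Let $p^{\mathbf n}$ equal $p^+$ on $\{x\cdot\mathbf n\ge0\}$ and $p^-$ elsewhere. Write $e(p)=\sum_{x\in Q_{r+2}}e_x(p)$. Let $t_r$ be the infimum of $e(p)$ over the rules equal to $p^{\mathbf n}$ outside $Q_r$. By (8), $|t_r|\le Cr^{d-1}$.

A large flat interface can be tiled with lattice translates of a nearly optimal rule for $t_r$, separated by gaps of bounded width. By (7), each tile produces an error $O(r^{d-2})$. Therefore $\limsup_Rt_R/R^{d-1}\le t_r/r^{d-1}+C/r$, and $t_r/r^{d-1}$ converges.

We check that its limit is $\tau(\mathbf n)$. Let $a^\pm=p^{Q_r,\pm}$, and let $b$ be the sequential rule with the mixed boundary condition. Then $e(b)-e(a^+)=\overline{\ln(Z_r^+/Z_r^{\mathbf n})}+O(r^{d-2})$. Two applications of (5) give
$$e(b)\ge e(b\vee p^+)+e(b\wedge p^-)+e\big((b\wedge p^+)\vee p^-\big).$$
The last term is at least $t_r$. Let $c$ be the mirror image of $b\wedge p^-$. Outside $Q_r$, the maximum of $b\vee p^+$ and $c$ is $1$, and their minimum is $p^+$. By (5), the first two terms therefore sum to at least $e(a^+)$. So $e(b)-e(a^+)\ge t_r$.

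Conversely, use a nearly optimal rule for $t_{(1-\varepsilon)r}$ on $V=Q_{(1-\varepsilon)r+2}$. Outside $V$, use $a^+$ above the plane and $a^-$ below it. We have $e_x(a^-)=e_x(a^+)$, and $\|a^\pm_x-p^\pm_x\|\to0$ uniformly on $\partial V$. By (7), (8) and the minimality of $b$,
$$e(b)\le t_{(1-\varepsilon)r}+e(a^+)+C\varepsilon r^{d-1}+o(r^{d-1}).$$
Hence the limit in (2) exists and equals $\lim t_r/r^{d-1}$. It is bounded, and it is even in $\mathbf n$ by the mirror symmetry.

*Polyhedra.* Let $F$ be a polyhedron in the interior of $\mathcal D$. Tiling its faces, with $r\to\infty$ slowly, gives rules $p^L\to F$ that equal $p^+$ away from $LF$ and satisfy
$$\limsup L^{1-d}\sum_xe_x(p^L)\le\mathcal W(F).\tag{12}$$
Glue them to $p^{\Lambda,+}$ along the boundary of a smaller cube containing $LF$, at a distance of order $L$ from both $LF$ and $\Lambda^c$. Then (7) and (8) give (b) for polyhedra.

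*The lower bound.* We use the blow-up method of [18]. Pass to a subsequence along which $L^{1-d}\sum_xe_x(p^L)$ converges to its lower limit, which we may assume finite. Put $T_L(\varphi)=L^{1-d}\sum_x\varphi(x/L)e_x(p^L)$. For smooth $\varphi\ge0$ supported in a fixed large ball, apply (8) to the level sets of $\varphi$ and integrate over the level. This gives $T_L(\varphi)\ge-C\|\nabla\varphi\|_\infty$. Since the total mass is bounded, a further subsequence converges to a distribution $T$. The same integration gives
$$T(\varphi)\ge-C\min\Big\{\int_F|\nabla\varphi|,\ \int_{F^c}|\nabla\varphi|\Big\}.$$

Apply this to $\varphi\psi$ and $\varphi(1-\psi)$, where $\psi$ is a mollification of $\mathbf 1_F$, and let $\psi\to\mathbf 1_F$. We obtain $T\ge-C|D\mathbf 1_F|$. Thus $T$ is a measure of the form $f|D\mathbf 1_F|+T_s$, with singular part $T_s\ge0$.

Let $y$ be a point of the reduced boundary, with normal $\mathbf n$ and tangent half-space $F_y$. Take a smooth $0\le\varphi\le1$ that is compactly supported in the open unit cube associated with $\mathbf n$ and equals $1$ on the cube of side $1-\varepsilon$. Put $\varphi_\rho=\varphi((\cdot-y)/\rho)$. Use $p^L$ on a level set of $\varphi_\rho(\cdot/L)$, and the translate of $p^{\mathbf n}$ to a lattice point nearest to $Ly$ elsewhere. This rule competes in the definition of $t_{\rho L}$. Integrating (7) over the level and letting $L\to\infty$ gives
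$$\tau(\mathbf n)\rho^{d-1}\le T(\varphi_\rho)+C\varepsilon\rho^{d-1}+C\int|\nabla\varphi_\rho|\,|\mathbf 1_F-\mathbf 1_{F_y}|.$$
For almost every such $y$, the last integral is $o(\rho^{d-1})$ and $\rho^{1-d}T(\varphi_\rho)\to f(y)\int_{\mathbf n^\perp}\varphi$. Letting $\rho\to0$ and then $\varepsilon\to0$ gives $f(y)\ge\tau(\mathbf n)$. This proves (a) for polyhedra, and for all $F$ once $\tau$ is known to be continuous.

*Positivity and convexity.* Proposition 1 and (b) give $\operatorname{Per}(F)\le C(1+\mathcal W(F))$ for polyhedra. Taking for $F$ many thin parallel slabs inside a fixed small cube shows that $\tau\ge c>0$.

By (a), (12) and a diagonal argument, $\mathcal W$ is lower semicontinuous on polyhedra. If $\mathbf n=a_1\mathbf n_1+a_2\mathbf n_2$ with $a_i>0$, replace a face of normal $\mathbf n$ by fine ridges with normals $\mathbf n_1$ and $\mathbf n_2$. This gives $\tau(\mathbf n)\le a_1\tau(\mathbf n_1)+a_2\tau(\mathbf n_2)$, so $\tau$ is a norm.

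Finally, every $F\subset\mathcal D$ of finite perimeter is an $L^1$-limit of interior polyhedra with rational vertices, along which $\mathcal W$ converges. This gives (b) in general. $\square$

We need the lower bound configuration by configuration, and not only on average.

**Proposition 3.** *In the setting of Proposition 1, let $\nu$ be the law of $\sigma=\sigma(p)$ given $\mathcal G$, and put $X_L=L^{1-d}\ln[\nu(\sigma)/\mu_h(\sigma)]$. Then $(A_L,X_L)$ is tight, and every subsequential limit in law satisfies $X\ge\mathcal W(A)$ almost surely.*

*Proof.* We have $\mathbb P(X_L<-a)\le e^{-aL^{d-1}}$ and $\mathbb EX_L=O(1)$, which gives tightness.

Metrize the weak topology on functions $\mathcal D\to[-1,1]$. Let $\mathcal C_\varepsilon$ be the set of configurations whose profile is within $\varepsilon$ of $m^*(1-2\cdot\mathbf 1_F)$. We claim that
$$\lim_{\varepsilon\to0}\limsup_{L}L^{1-d}\,\mathbb E\ln\mu_h(\mathcal C_\varepsilon)\le-\mathcal W(F).\tag{13}$$
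Otherwise, along a subsequence and for some $\varepsilon_L\to0$, the sequential rules $p$ of $\mu_h(\cdot|\mathcal C_{\varepsilon_L})$ have $\limsup L^{1-d}\mathcal E(p)<\mathcal W(F)$. Proposition 1 gives $p\to F$, and hence $p\wedge p^+\to F$. By (5) and (6),
$$\sum_xe_x(p\wedge p^+)\le\mathcal E(p)-\mathcal E(p\vee p^+)\le\mathcal E(p),$$
which contradicts Lemma 2(a).

The function $\ln\mu_h(\mathcal C_\varepsilon)$ is $2\theta\sqrt N$-Lipschitz, so its fluctuations are $o(L^{d-1})$. Moreover,
$$\nu(\mathcal C_\varepsilon\cap\{X_L\le a\})\le e^{aL^{d-1}}\mu_h(\mathcal C_\varepsilon).$$
By (13), each pair $(F,a)$ with $a<\mathcal W(F)$ has a neighbourhood of limiting probability zero. Separability finishes the proof. $\square$

As a third step we turn to the rare samples. Let $W_x(t)$ be independent Brownian motions for a filtration $\mathcal G_t$. Put $h=W(1)$ and $\mathcal G=\mathcal G_1$. Given an adapted drift $b(t)\in\mathbb R^\Lambda$, set
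$$\delta h=\int_0^1b(t)\,dt,\qquad J_L=L^{2-d}\int_0^1|b(t)|^2dt .$$

We use two standard facts. First, by Föllmer's representation [19], the law of the fields in $\Lambda$ conditioned on any event $\mathcal R$ of positive probability can be realized as that of $h+\delta h$, on a suitable filtered space, with
$$\tfrac12\,\mathbb EJ_L=-L^{2-d}\ln\mathbb P(h\in\mathcal R).\tag{14}$$
Second, if $J_L\le J$ almost surely, then Girsanov's theorem and Hölder's inequality give, for every $r>1$,
$$\mathbb P(h+\delta h\in\mathcal R)\le\mathbb P(h\in\mathcal R)^{1-1/r}\exp\big[\tfrac12(r-1)JL^{d-2}\big].\tag{15}$$

Define
$$\xi_x(t)=\theta\,\mathbb E[m_x^+-m_x^-\mid\mathcal G_t],\qquad 
g_L(y)=-L\int_0^1b_x(t)\xi_x(t)\,dt\quad(x=\lceil Ly\rceil).$$
Then $0\le\xi_x\le2\theta$, $\int_0^1\mathbb E\,\xi_x(t)^2dt=\kappa^2$ and $\|g_L\|_2^2\le4\theta^2J_L$. The function $g_L$ is the effective macroscopic field produced by the drift.

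**Proposition 4.** *Suppose that $\mathbb EJ_L$ is bounded. Let $u_L$ be the thermal profile of the sample $h+\delta h$, and let $A_L$ be the set associated with the sequential rule of $\mu_{h+\delta h}$. Then $(g_L,J_L,u_L,A_L)$ is tight, with weak convergence for $g_L$ and $u_L$. Every subsequential limit satisfies, almost surely,*
$$\|g\|_2^2\le\kappa^2J,\qquad A\text{ is a droplet of }g,\qquad u=m^*\big(1-2\,\mathbb E[\mathbf 1_A\mid g,J,u]\big).$$

*Proof.* We have $H(\mu_{h+\delta h}|\mu_h)\le2\theta\sum_x|\delta h_x|$, whose mean is $O(L^{d-1})$. So Propositions 1 and 3 apply, and tightness follows. The formula for $u$ holds because $u_L$ is the conditional mean of the spin profile given $\mathcal G$, while $g_L$, $J_L$ and $u_L$ are $\mathcal G$-measurable.

For a fixed cube $V\subset\mathcal D$, the Cauchy–Schwarz inequality gives
$$\Big(\int_Vg_L\Big)^2\le\Big(L^{2-d}\sum_{x\in LV}\int b_x^2\,dt\Big)\Big(L^{-d}\sum_{x\in LV}\int\xi_x^2\,dt\Big),$$
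up to a negligible rounding error. The last factor tends to $\kappa^2|V|$ by the ergodic theorem. Dividing by $|V|$, summing over a partition and refining it gives $\|g\|_2^2\le\kappa^2J$.

Next let $Y_x$ be a bounded translation-covariant function of $(h,U)$. We claim that
$$\mathbb E\int_0^1\sum_B\Big|\sum_{x\in B}b_x(t)\big(Y_x-\mathbb E[Y_x|\mathcal G_t]\big)\Big|\,dt=o(L^{d-1}),\tag{16}$$
where $B$ runs over the blocks. Replacing $Y_0$ by a bounded local function within $\varepsilon$ in $L^2$ changes the left side by at most $C\varepsilon L^{d-1}$. For a local function, the terms are centred and have a finite range of dependence given $\mathcal G_t$. The left side is then at most $C(\#\text{blocks})^{1/2}L^{(d-2)/2}$, which proves (16).

Consider any rule covered by Proposition 1, with spins $\sigma$ and set $A_L$. By the Cauchy–Schwarz inequality, a bounded change at $o(N)$ sites changes $\delta h\cdot\sigma$ by $o(L^{d-1})$ in mean. We may therefore replace $A_L$ by a union of blocks and $\sigma$ by $\sigma^+-\mathbf 1_{A_L}(\sigma^+-\sigma^-)$. Similarly we may replace the thermal average $\langle\sigma_x\rangle_h$ in the sample $h$ by $m_x^+$. Applying (16) to $\sigma^+-m^+$ and to $\sigma^+-\sigma^-$ gives
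$$L^{1-d}\,\theta\,\delta h\cdot(\sigma-\langle\sigma\rangle_h)=\int_{A_L}g_L+o(1)\quad\text{in }L^1.\tag{17}$$

Put
$$\Psi_L=L^{1-d}\ln\big\langle e^{\theta\,\delta h\cdot(\sigma-\langle\sigma\rangle_h)}\big\rangle_h.$$
For $\nu=\mu_{h+\delta h}$, the variable $X_L$ is the left side of (17) minus $\Psi_L$. Proposition 3 therefore gives, in any joint limit,
$$\Psi\le\int_Ag-\mathcal W(A).$$

On the other hand, fix $F$ and let $\nu'$ be the law generated by the rule of Lemma 2(b). Its variable $X_L'$ satisfies $\limsup\mathbb EX'_L\le\mathcal W(F)$. By Proposition 3 and the bound on its lower tail, $(X'_L-\mathcal W(F))_-\to0$ in $L^1$. Hence $X_L'$, and with it $L^{1-d}H(\nu'|\mu_h)$, tends to $\mathcal W(F)$ in $L^1$. The Gibbs variational principle with trial law $\nu'$, together with (17), gives
$$\Psi\ge\int_Fg-\mathcal W(F).$$
This holds simultaneously for all interior polyhedra with rational vertices, and hence for all $F$. So $A$ is a droplet of $g$. $\square$

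*Proof of the theorem.* Part (i) is contained in Lemma 2. Weak compactness in $L^2$ and compactness of sets of bounded perimeter show that droplets exist and that $\Omega$ is lower semicontinuous.

For the upper bound in (ii), let $\mathcal C$ be closed, and use the drift in (14) for the event $\{v_L\in\mathcal C\}$. We may restrict to a subsequence along which (14) is bounded. In the limit of Proposition 4, the reversed fraction $v_\infty$ belongs to $\mathcal C$ and is the conditional mean of $|A|$. Thus $g$ has a droplet of volume at least $v_\infty$, and
$$\tfrac12J\ge\frac{\|g\|_2^2}{2\kappa^2}\ge\Omega(v_\infty)\ge\inf_{\mathcal C}\Omega\quad\text{almost surely}.\tag{18}$$
Fatou's lemma gives the upper bound.

The lower bound at $v=0$ holds because $v_L\to0$ in probability. For $v>0$, take $g_0$ with a droplet $F$ of volume at least $v$, and put $g=g_0+\varepsilon\mathbf 1_F$ with $0<\varepsilon<v$. Every droplet of $g$ contains $F$ up to a null set. Let $\bar g_x$ be the average of $g$ over the rescaled cell of $x$, and choose
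$$b_x(t)=-\frac{\bar g_x\,\xi_x(t)}{\kappa^2L}.$$
The ergodic theorem gives $g_L\to g$ weakly and $J_L\to\|g\|_2^2/\kappa^2$, both in probability. Stop the drift if its rescaled energy reaches $J=\|g\|_2^2/\kappa^2+\varepsilon$. This does not affect either limit.

By Proposition 4, with probability tending to one,
$$v_L(h)<v-\varepsilon<v_L(h+\delta h).$$
The function $s\mapsto v_L(h+s\,\delta h)$ is $CL^{d-1}$-Lipschitz. It therefore lies within $2\varepsilon$ of $v$ on an interval in $[0,1]$ of length at least $cL^{1-d}$. By Fubini's theorem there is a deterministic $s$ for which this happens with probability at least $c'L^{1-d}$. Apply (15) to the drift $sb$ and let $r\downarrow1$. This gives
$$\liminf L^{2-d}\ln\mathbb P(|v_L-v|\le2\varepsilon)\ge-J/2.$$
Letting $\varepsilon\to0$ and optimizing over $g_0$ proves the lower bound.

To obtain (4), recall the Wulff inequality $\mathcal W(F)\ge w|F|^{(d-1)/d}$. Equality holds exactly for the translated dilates of $K$ [17,18]. A droplet $A$ of $g$ does at least as well as the empty set, so
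$$w|A|^{(d-1)/d}\le\mathcal W(A)\le\int_Ag\le\|g\|_2\,|A|^{1/2}.\tag{19}$$
Thus $\Omega(v)\ge w^2v^{(d-2)/d}/2\kappa^2$ for all $v\in[0,1]$. Conversely, let $F\subset\mathcal D$ be a Wulff crystal of volume $v\le v_0$, and put $g=wv^{-1/d}\mathbf 1_F$. For every $F'$,
$$\int_{F'}g\le w|F'|^{(d-1)/d}\le\mathcal W(F'),$$
with equality for $F'=F$. So $F$ is a droplet of $g$, and (4) follows.

For (iii), use the drift in (14) for the event $\{v_L\ge v\}$. Since $\Omega$ is nondecreasing and continuous at $v$, part (ii) gives $\mathbb EJ_L/2\to\Omega(v)$. By (18) and Fatou's lemma, $\|g\|_2^2=w^2v^{(d-2)/d}$ almost surely. Then (19) gives $|A|\le v$, whereas $\mathbb E|A|\ge v$. Hence $|A|=v$ and every inequality in (19) is an equality. It follows that $A$ is a Wulff crystal and that $g=wv^{-1/d}\mathbf 1_A$. In particular $A$ is determined by $g$, so Proposition 4 gives $u=m^*(1-2\cdot\mathbf 1_A)$.

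The first limit in (iv) is Varadhan's lemma. For the second, put $a=\lambda/(2ML^2)$. By convexity, $M(\ln Z[a]-\ln Z[-a])$ lies between the two numbers
$$\lambda L^{d-2}m^*\big(1-2v_L(h\pm a/\theta)\big).$$
The uniform shifts $\pm a/\theta$ have $J_L=O((ML)^{-2})\to0$. Applying (15) to each shift and to its inverse, with $r\to\infty$ after $L\to\infty$, shows that $v_L(h\pm a/\theta)$ satisfies the same large-deviation principle as $v_L$. Varadhan's lemma applies again.

Finally, put $\lambda_c=\min_{v>0}\Omega(v)/(2m^*v)$. The ratio is strictly decreasing on $(0,v_0]$, so its minimum is positive and is attained at some $v\ge v_0$. This gives the last assertion of (iv). $\square$

We close with two comments on the range of these results. First, the smallness of $\theta$ is used only for $m^*>0$ and for Proposition 1. The rest of the argument applies wherever these two statements hold. We have not proved that they persist up to the critical strength of the disorder, and we have not treated zero temperature.

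Second, the optimal correction to the fields is not a deterministic shift. By Proposition 4, such a shift would give (3) with $2\theta m^*$ in place of $\kappa$. But $\kappa>2\theta m^*$, because $\Delta m$ has positive mean and is arbitrarily small when $|h_0|$ is large, so it is not constant. The optimal drift is proportional to $\xi_x(t)$: it acts most on the sites where the two phases are expected to differ most. Our derivation uses the Gaussian law of the fields, and the corresponding constant for other distributions remains to be found.

---

[1] T. Rizzo, *A replica trick for rare samples*, arXiv:1403.1828.

[2] G. Parisi and V. Dotsenko, J. Phys. A **25**, 3143 (1992).

[3] Y. Imry and S.-K. Ma, Phys. Rev. Lett. **35**, 1399 (1975).

[4] V. Dotsenko, arXiv:cond-mat/0603713; M. Müller and A. Silva, arXiv:cond-mat/0505048.

[5] J. Imbrie, Commun. Math. Phys. **98**, 145 (1985); J. Bricmont and A. Kupiainen, Commun. Math. Phys. **116**, 539 (1988).

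[6] J. Ding and Z. Zhuang, *Long range order for random field Ising and Potts models*, arXiv:2110.04531.

[7] J. Ding, Y. Liu and A. Xia, *Long range order for three-dimensional random field Ising model throughout the entire low temperature regime*, arXiv:2209.13998.

[8] T. Bodineau, Commun. Math. Phys. **207**, 197 (1999); R. Cerf and Á. Pisztora, Ann. Probab. **28**, 947 (2000).

[9] M. Wouts, *Surface tension in the dilute Ising model. The Wulff construction*, arXiv:0804.2208.

[10] M. Aizenman and J. Wehr, Commun. Math. Phys. **130**, 489 (1990).

[11] L. Caffarelli and R. de la Llave, Commun. Pure Appl. Math. **54**, 1403 (2001).

[12] O. Redner, J. Machta and L. Chayes, Phys. Rev. E **58**, 2749 (1998).

[13] Á. Pisztora, Probab. Theory Relat. Fields **104**, 427 (1996), Theorem 3.1; T. Bodineau, Probab. Theory Relat. Fields **132**, 83 (2005).

[14] H. Duminil-Copin, S. Goswami and A. Raoufi, *Exponential decay of truncated correlations for the Ising model in any dimension for all but the critical temperature*, arXiv:1808.00439.

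[15] Á. Timár, Proc. Amer. Math. Soc. **141**, 475 (2013).

[16] D. S. Fisher, J. Fröhlich and T. Spencer, J. Stat. Phys. **34**, 863 (1984).

[17] F. Maggi, *Sets of Finite Perimeter and Geometric Variational Problems* (Cambridge University Press, 2012).

[18] I. Fonseca and S. Müller, SIAM J. Math. Anal. **23**, 1081 (1992); Proc. Roy. Soc. Edinburgh A **119**, 125 (1991).

[19] J. Lehec, *Representation formula for the entropy and functional inequalities*, Ann. Inst. H. Poincaré Probab. Statist. **49**, 885 (2013).
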